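\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\restated}[2]{\medskip\noindent\textbf{#1} (Restated). \emph{#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Regularizer Induced by DropBlock: An Elementary Proof}
\author{Claude}
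\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DropBlock trains a neural network by switching off random blocks of neurons. Pal, Lane, Vidal and Haeffele showed that, for a linear network with one hidden layer of free width, it penalizes the squared spectral $k$-support norm of the output. We give a short proof of this theorem. The lower bound is one application of the Cauchy--Schwarz inequality. For the upper bound, we cut each singular component into equal pieces and deal the pieces to the blocks like cards. The proof needs no Fenchel conjugate, trace inequality or low-rank approximation theorem. It also yields the closed form of the optimal output, the balance of optimal blocks and an error bound at finite width, with no rank assumption on the data.
\end{abstract}

\section{Introduction}

DropBlock \cite{Ghiasi} is a variant of Dropout in which neighboring neurons are removed together. Which outputs does it favor, and why? Consider a linear network with inputs $\X\in\R^{b\times N}$, targets $\Y\in\R^{a\times N}$ and weights $\U\in\R^{a\times d}$, $\V\in\R^{b\times d}$. Its $d=kr$ hidden neurons form $k$ blocks of a fixed size $r$, and $\U_j,\V_j$ denote the columns belonging to block $j$. Each block is independently kept with probability $\theta$ and rescaled by $1/\theta$. Following Pal et al.~\cite{Pal}, fix $\beta>0$ (their $(1-\bar\theta)/\bar\theta$) and set $\theta=1/(1+\beta k)$. The rescaled masks have mean $1$ and variance $\beta k$, so the expected squared loss is
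\begin{equation}\label{eq:f}
f(\U,\V,d)=\|\Y-\U\V^\top\X\|_\F^2+\beta k\sum_{j=1}^k\|\U_j\V_j^\top\X\|_\F^2 .
\end{equation}
The regularizer induced on an output $\A$ is the least penalty at which $\A$ can be produced:
\begin{equation}\label{eq:Lambda}
\Lambda_k(\A)=\inf_{\U\V^\top\X=\A}\ \beta k\sum_{j=1}^k\|\U_j\V_j^\top\X\|_\F^2,
\qquad \Lambda(\A)=\inf_{k\ge1}\Lambda_k(\A).
\end{equation}
The main result of \cite{Pal} is that, for $\X$ of full column rank, both $\Lambda$ and its lower convex envelope $\Lambda^{**}$ equal $\beta$ times the squared spectral $k$-support norm \cite{Argyriou,McDonald}. The support parameter of this norm is the block size $r$.

\myparagraph{Related Work}
The case $r=1$ is treated in \cite{Cavazza,Mianjy}. For general $r$, the proof in \cite{Pal} computes two Fenchel conjugates, each through von Neumann's trace inequality, and solves a quadratic program with order constraints. It then identifies $\Lambda$ with $\Lambda^{**}$ through an auxiliary gauge function and an approximate rebalancing of the blocks. A third use of the trace inequality leads to the optimal output.

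The shortest alternative that we know goes through unbiased low-rank approximation. Benzing et al.~\cite{Benzing} found the least variance of a random matrix with rank at most $r$ and given mean, and Barnes, Cameron and Howard \cite{Barnes} simplified the construction. There the lower bound applies the Eckart--Young--Mirsky theorem to a shifted matrix built from the answer, and the upper bound in \cite{Barnes} draws singular components by systematic sampling \cite{Madow}. To reach the results of \cite{Pal} this way, one must still pass from arbitrary distributions to equally weighted blocks, and then solve the regression problem.

The ideas used below have precedents. The expression $\min_{\p}\sum_i a_i^2/p_i$ for the squared $k$-support norm, and its use to compute the norm and its proximity operator by thresholding, are due to McDonald, Pontil and Stamos \cite{McDonald}. For a single block, our lower bound is a classical rank inequality of the kind proved by Fan and Hoffman \cite{Fan}. Relaxing a rank constraint to an average of projectors is the basis of \cite{Bertsimas}, and Liu \cite{Liu} proves closely related second-moment bounds for unbiased low-rank sampling. Our upper bound is a discrete form of the sampling in \cite{Madow,Barnes}, and is the same device as McNaughton's wrap-around rule in scheduling \cite{McNaughton}. None of these results is assumed in our proofs.

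\myparagraph{Paper Contributions}
We reduce \eqref{eq:Lambda} directly to a separable scalar problem, by two lemmas of a few lines each. Their only tools are the singular value decomposition (SVD) and the inequalities of Cauchy--Schwarz and Bessel, and neither requires knowing the optimum in advance. The first lemma holds in arbitrary orthonormal coordinates, so it also replaces the trace inequality in the regression problem. The second produces equally weighted blocks from the start, so no rebalancing is needed, and balance becomes a corollary. The argument covers every $\X$ and gives a rate in the width. We also correct two index ranges in the printed statements of \cite{Pal}.

\section{DropBlock Analysis}\label{sec:analysis}

Let $\cM=\{\mathbf{W}\X:\mathbf{W}\in\R^{a\times b}\}$ be the space of possible outputs. Outside $\cM$ we have $\Lambda=+\infty$, and if $\X$ has full column rank then $\cM=\R^{a\times N}$. Let
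\[
\cP_n=\Big\{\p\in[0,1]^n:\ \sum_{i=1}^n p_i\le r\Big\}.
\]
We read $x^2/0$ as $0$ when $x=0$ and as $+\infty$ otherwise. Complete proofs are in Appendix~\ref{app:proofs}.

\myparagraph{Analysis Technique}
Suppose that a singular component of size $a_i$ is shared equally by a fraction $p_i$ of the blocks. It then contributes $\beta a_i^2/p_i$ to the penalty. A block has room for $r$ components, so $\p\in\cP_n$. Section~\ref{sec:budget} shows that every network obeys this accounting, whether or not its blocks are aligned with the singular vectors, and that every $\p\in\cP_n$ is nearly realized. Section~\ref{sec:norm} finds the best $\p$, and Section~\ref{sec:solutions} does the same with the loss included.

\subsection{Blocks Share a Rank Budget}\label{sec:budget}

In a general network, the role of $p_i$ is played by the mean squared length of the projections of a unit vector onto the column spaces of the blocks. This gives the lower bound.

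\begin{lemma}\label{lem:lower}
Let $\bphi_1,\dots,\bphi_n\in\R^a$ and $\bpsi_1,\dots,\bpsi_n\in\R^N$ be any two orthonormal families. For every $\A\in\cM$,
\[
\Lambda(\A)\ \ge\ \beta\inf_{\p\in\cP_n}\sum_{i=1}^n\frac{(\bphi_i^\top\A\bpsi_i)^2}{p_i}.
\]
\end{lemma}

Conversely, realizing given fractions $p_i$ wastes at most one neuron per component in rounding.

\begin{lemma}\label{lem:upper}
Let $\A\in\cM$ have nonzero singular values $a_1,\dots,a_n$. If $\p\in\cP_n$ and $d=kr>n$, then
\[
\Lambda_k(\A)\ \le\ \frac{d}{d-n}\,\beta\sum_{i=1}^n\frac{a_i^2}{p_i}.
\]
\end{lemma}

\subsection{DropBlock Penalizes the Spectral $k$-Support Norm}\label{sec:norm}

Let $a_1\ge\dots\ge a_n>0$ be the nonzero singular values of $\A$, and put $a_i=0$ for $i>n$. For $\rho\in\{1,\dots,r\}$ define
\[
t_\rho=\frac{\sum_{i\ge\rho}a_i}{r-\rho+1},\qquad
g(\rho)=\sum_{i<\rho}a_i^2+\frac{\big(\sum_{i\ge\rho}a_i\big)^2}{r-\rho+1}.
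\]
Call $\rho$ \emph{admissible} if $\rho=1$ or $a_{\rho-1}\ge t_\rho$. Let $\rho^*$ be the first index with $a_\rho\le t_\rho$; there is one because $a_r\le t_r$.

\begin{theorem}\label{th:main}
For any $\X$, the regularizer $\Lambda$ is convex, and every $\A\in\cM$ satisfies
\begin{equation}\label{eq:main}
\Lambda^{**}(\A)=\Lambda(\A)=\beta\min_{\p\in\cP_n}\sum_{i=1}^n\frac{a_i^2}{p_i}
=\beta\left(\sum_{i<\rho^*}a_i^2+\frac{\big(\sum_{i\ge\rho^*}a_i\big)^2}{r-\rho^*+1}\right).
\end{equation}
The index $\rho^*$ is admissible and maximizes $g$ among admissible indices. Moreover, whenever $d=kr>n$,
\begin{equation}\label{eq:rate}
\Lambda(\A)\le\Lambda_k(\A)\le\frac{d}{d-n}\,\Lambda(\A).
\end{equation}
\end{theorem}

The bracket in \eqref{eq:main} is the usual formula \cite[Proposition 2.1]{Argyriou} for the squared $k$-support norm, applied to the singular values.

\myparagraph{The Range of $\rho$}
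The theorem printed in \cite{Pal} maximizes $g$ over all of $\{1,\dots,r\}$. Admissibility appears in Claim~2 of its proof but not in its statement, and it cannot be omitted. Take $r=2$ and $\X=\A=\mathbf{I}_3$, so that $g(1)=9/2$ and $g(2)=5$. The three blocks $\frac12\mathrm{diag}(1,1,0)$, $\frac12\mathrm{diag}(1,0,1)$ and $\frac12\mathrm{diag}(0,1,1)$ show that $\Lambda^{**}(\A)\le\Lambda(\A)\le 9\beta/2<5\beta$.

\subsection{DropBlock Solutions Are Explicit and Balanced}\label{sec:solutions}

We turn to the objective in output space, $F(\A)=\|\Y-\A\|_\F^2+\Lambda(\A)$. Since $\Lambda=\Lambda^{**}$, this is both of the lower bounds $\mathrm{F}$ and $\bar F$ of \cite{Pal}. Let $\bPi$ be the orthogonal projector onto the row space of $\X$, which is the identity when $\X$ has full column rank. Applying Lemma~\ref{lem:lower} with the singular vectors of the target gives the minimizer.

\begin{theorem}\label{th:closed}
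Let $\Y\bPi=\sum_{i=1}^n m_i\bphi_i\bpsi_i^\top$ be an SVD with $m_1\ge\dots\ge m_n>0$. There is a $t>0$ for which the numbers $p_i^*=\min\{1,(m_i/t-\beta)_+\}$ sum to $\min\{n,r\}$. For any such $t$, the unique minimizer of $F$ is
\begin{equation}\label{eq:closed}
\A^*=\sum_{i=1}^n a_i^*\,\bphi_i\bpsi_i^\top,\qquad
a_i^*=\frac{m_ip_i^*}{p_i^*+\beta}=\min\Big\{\frac{m_i}{1+\beta},\ (m_i-\beta t)_+\Big\}.
\end{equation}
\end{theorem}

Thus large singular values are scaled, intermediate ones are shifted, and small ones vanish. In \cite{Pal} the solution is described by the two breakpoints $(\rho,\lambda)$ between these regimes, and we derive that form after the proof. Its range $\rho\le r-1$, which is empty for $r=1$, should read $\rho\le r$.

The tightness and balance theorems of \cite{Pal} now follow from convexity.

\begin{corollary}\label{cor:balance}
We have $\inf f=F(\A^*)$. If $(\U,\V,d)$ is a global minimizer of $f$, then $\U\V^\top\X=\A^*$ and the norms $\|\U_j\V_j^\top\X\|_\F$ are all equal.
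\end{corollary}

\section{Conclusion}

The spectral $k$-support norm arises in DropBlock as the value of an allocation problem. A singular component becomes cheaper as more blocks share it, but it cannot use more than all of the blocks, and each block holds only $r$ components. Cauchy--Schwarz shows that no network beats the best allocation, and dealing neurons in rotation approaches it. The formula for the regularizer, its convexity, the optimal output and the balance of the blocks all follow from these two facts.

\appendix

\section{Notation and Assumptions}

The data $\X,\Y$ are arbitrary, $r\ge1$ is an integer, and $\beta>0$. We write $x_+=\max\{x,0\}$, and $\|\cdot\|$ for the Euclidean norm. We use Bessel's inequality in the form $\sum_i\|\mathbf{M}\bpsi_i\|^2\le\|\mathbf{M}\|_\F^2$ for orthonormal $\bpsi_i$, which follows by applying it to each row of $\mathbf{M}$.

The possible outputs $\B_j=\U_j\V_j^\top\X$ of a block are exactly the matrices in $\cM$ of rank at most $r$. Indeed, each nonzero singular component $\sigma\bphi\bpsi^\top$ of a matrix in $\cM$ has $\bpsi=\X^\top\mathbf{v}$ for some $\mathbf{v}$, so it is the output of one neuron, and unused neurons can be given zero weights. Hence $\Lambda_k(\A)$ is the infimum of $\beta k\sum_j\|\B_j\|_\F^2$ over decompositions $\A=\B_1+\dots+\B_k$ into such matrices.

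\section{Proofs for Section \ref{sec:analysis}}\label{app:proofs}

\restated{Lemma \ref{lem:lower}}{For $\A\in\cM$, orthonormal families $(\bphi_i)_{i\le n}$, $(\bpsi_i)_{i\le n}$ and $x_i=\bphi_i^\top\A\bpsi_i$, we have $\Lambda(\A)\ge\beta\inf_{\p\in\cP_n}\sum_i x_i^2/p_i$.}

\begin{proof}
Let $\A=\B_1+\dots+\B_k$ with $\operatorname{rank}\B_j\le r$. Let $\PP_j$ be the orthogonal projector onto the column space of $\B_j$, and put $p_i=\frac1k\sum_j\|\PP_j\bphi_i\|^2$. Then $\p\in\cP_n$, because $\|\PP_j\bphi_i\|\le1$ and $\sum_i\|\PP_j\bphi_i\|^2\le\|\PP_j\|_\F^2\le r$. By Cauchy--Schwarz,
\[
x_i^2=\Big(\sum_j\langle\PP_j\bphi_i,\B_j\bpsi_i\rangle\Big)^2\le kp_i\sum_j\|\B_j\bpsi_i\|^2 .
\]
In particular $x_i=0$ if $p_i=0$. Dividing by $p_i$, summing over $i$ and using Bessel's inequality gives $\sum_i x_i^2/p_i\le k\sum_j\|\B_j\|_\F^2$.
\end{proof}

\restated{Lemma \ref{lem:upper}}{For $\A\in\cM$ with nonzero singular values $a_1,\dots,a_n$, $\p\in\cP_n$ and $d=kr>n$, we have $\Lambda_k(\A)\le\frac{d}{d-n}\beta\sum_i a_i^2/p_i$.}

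\begin{proof}
We may assume that every $p_i>0$. Put $\nu_i=\lceil(d-n)p_i/r\rceil$, so that $1\le\nu_i\le k$ and $\sum_i\nu_i\le(d-n)+n=kr$. Cut the $i$th term of the SVD $\A=\sum_i a_i\bphi_i\bpsi_i^\top$ into $\nu_i$ equal pieces. Deal all the pieces, in order of $i$, to the blocks $1,2,\dots,k,1,2,\dots$, and let $\B_j$ be the sum of those dealt to block $j$. Each block receives at most $r$ pieces, since there are at most $kr$ in all. They come from different terms, since $\nu_i\le k$, and so are orthogonal. Therefore
\[
k\sum_j\|\B_j\|_\F^2=k\sum_i\nu_i\Big(\frac{a_i}{\nu_i}\Big)^2\le\frac{kr}{d-n}\sum_i\frac{a_i^2}{p_i}.\qedhere
\]
\end{proof}

\restated{Theorem \ref{th:main}}{$\Lambda$ is convex, \eqref{eq:main} and \eqref{eq:rate} hold on $\cM$, and $\rho^*$ is an admissible index at which $g$ is largest.}

\begin{proof}
Apply Lemma~\ref{lem:lower} with the singular vectors of $\A$, and Lemma~\ref{lem:upper} with $k\to\infty$. This gives $\Lambda(\A)=\beta\inf_{\p\in\cP_n}\sum_i a_i^2/p_i$. Lemma~\ref{lem:upper} now reads as \eqref{eq:rate}, and in particular $\Lambda_k(\A)\to\Lambda(\A)$.

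\emph{Convexity.} Let $\A,\A'\in\cM$ and $0<\alpha<1$. Scale a $k$-block network for $\A$ by $\alpha$ and an $\ell$-block network for $\A'$ by $1-\alpha$, and place them side by side. This shows
\[
\Lambda\big(\alpha\A+(1-\alpha)\A'\big)\le\frac{k+\ell}{k}\,\alpha^2\Lambda_k(\A)+\frac{k+\ell}{\ell}\,(1-\alpha)^2\Lambda_\ell(\A').
\]
As $k,\ell\to\infty$ with $k/(k+\ell)\to\alpha$, the right side tends to $\alpha\Lambda(\A)+(1-\alpha)\Lambda(\A')$. So $\Lambda$ is convex. It is finite, hence continuous, on the subspace $\cM$ and infinite elsewhere, so it equals its envelope $\Lambda^{**}$.

\emph{The value of the infimum.} The index $\rho^*$ is admissible: if $\rho^*>1$, then $a_{\rho^*-1}$ exceeds $t_{\rho^*-1}$, which is a weighted average of $a_{\rho^*-1}$ and $t_{\rho^*}$, and so it exceeds $t_{\rho^*}$. It remains to show that $\sum_i a_i^2/p_i\ge g(\rho)$ for every admissible $\rho$ and every $\p\in\cP_n$ with positive entries, with equality for some $\p$ when $\rho=\rho^*$.

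Write $t=t_\rho$. If $t=0$, then $n<\rho\le r$ and $g(\rho)=\sum_i a_i^2$, so the bound holds, with equality at $\p=(1,\dots,1)$. If $t>0$, then $\rho\le n$ and
\[
\frac{a_i^2}{p_i}+t^2p_i\ \ge\
\begin{cases}
a_i^2+t^2 & \text{for } i<\rho,\\
2ta_i & \text{for } \rho\le i\le n.
\end{cases}
\]
The differences between the two sides are $(1-p_i)(a_i^2/p_i-t^2)$, which is nonnegative by admissibility, and $(a_i-tp_i)^2/p_i$. The right sides sum to $g(\rho)+rt^2$, so the bound follows from $\sum_i p_i\le r$. For $\rho=\rho^*$, take $p_i=1$ for $i<\rho$ and $p_i=a_i/t\le1$ for $i\ge\rho$. Then $\sum_i p_i=r$ and equality holds throughout.
\end{proof}

\restated{Theorem \ref{th:closed}}{There is a $t>0$ with $\sum_i p_i^*=\min\{n,r\}$, and the matrix $\A^*$ in \eqref{eq:closed} is the unique minimizer of $F$.}

\begin{proof}
The sum $\sum_i p_i^*$ is continuous in $t$, equals $n$ for small $t$ and vanishes for large $t$, so $t$ exists. Replacing $\Y$ by $\Y\bPi$ changes $F$ by a constant on $\cM$, so assume $\Y=\Y\bPi$. For $\A\in\cM$ put $x_i=\bphi_i^\top\A\bpsi_i$. The matrices $\bphi_i\bpsi_i^\top$ are orthonormal, so Bessel's inequality and Lemma~\ref{lem:lower} give the first step in
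\[
F(\A)\ \ge\ \inf_{\p\in\cP_n}\sum_i\Big[(m_i-x_i)^2+\frac{\beta x_i^2}{p_i}\Big]
\ \ge\ \inf_{\p\in\cP_n}\sum_i\frac{\beta m_i^2}{p_i+\beta}
\ =\ \sum_i\frac{\beta m_i^2}{p_i^*+\beta}.
\]
The second step minimizes each bracket over $x_i$, the minimum being at $x_i=m_ip_i/(p_i+\beta)$. For the third, $p_i^*$ minimizes the convex function $p\mapsto m_i^2/(p+\beta)+t^2p$ on $[0,1]$. Sum this over $i$ and use $\sum_i p_i\le\min\{n,r\}=\sum_i p_i^*$.

The matrix $\A^*$ lies in $\cM$ and has singular values $a_i^*=m_ip_i^*/(p_i^*+\beta)$. By \eqref{eq:main}, $\Lambda(\A^*)\le\beta\sum_i(a_i^*)^2/p_i^*$, so $\A^*$ attains the lower bound. It is the only minimizer because $F$ is strictly convex on $\cM$. The second expression for $a_i^*$ follows by checking the cases $p_i^*=1$, $0<p_i^*<1$ and $p_i^*=0$.
\end{proof}

\myparagraph{The Form with Breakpoints}
If $n<r$, then $a_i^*=m_i/(1+\beta)$ for all $i$. This is the case $\lambda\le\rho-1$ of \cite{Pal}, with $(\rho,\lambda)=(r,n)$. If $n\ge r$, choose the largest valid $t$. Let $\rho-1$ count the $m_i$ exceeding $(1+\beta)t$, and let $\lambda$ count those exceeding $\beta t$. Then $\lambda\ge r$ because $\sum_i p_i^*=r$. Also $\rho\le r$, since otherwise a slightly larger $t$ would leave $r$ of the $p_i^*$ equal to $1$ and the rest equal to $0$. With $S=\sum_{i=\rho}^{\lambda}m_i$, the equation $\sum_i p_i^*=r$ becomes
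\[
\rho-1+\frac{S}{t}-\beta(\lambda-\rho+1)=r,
\qquad\text{that is,}\qquad
t=\frac{S}{c},\quad c=r+\beta\lambda+(\beta+1)(1-\rho).
\]
So $a_i^*$ equals $m_i/(1+\beta)$ for $i<\rho$, equals $m_i-\beta S/c$ for $\rho\le i\le\lambda$, and vanishes for $i>\lambda$. In both cases $\A^*$ is one of the candidates $\A_{\rho,\lambda}$ of \cite{Pal} with $\rho\le r$, and minimizing $F$ over these candidates returns it.

\restated{Corollary \ref{cor:balance}}{We have $\inf f=F(\A^*)$, and every global minimizer of $f$ has output $\A^*$ and block outputs of equal Frobenius norm.}

\begin{proof}
By \eqref{eq:Lambda}, $F(\A)$ is the infimum of $f$ over networks with output $\A$. Hence $\inf f=F(\A^*)$, and a minimizer of $f$ has output $\A^*$ and penalty $\Lambda(\A^*)$. Let $\B_1,\dots,\B_k$ be its block outputs, $\alpha_j=\|\B_j\|_\F$ and $s=\sum_j\alpha_j$. We may assume $s>0$. Then $\A^*$ is a convex combination, with weights $\alpha_j/s$, of the matrices $s\B_j/\alpha_j$ with $\alpha_j>0$. Each of these is the output of a one-block network with penalty $\beta s^2$. Convexity gives
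\[
\beta k\sum_j\alpha_j^2=\Lambda(\A^*)\le\beta\Big(\sum_j\alpha_j\Big)^2 ,
\]
which says that $\sum_{i<j}(\alpha_i-\alpha_j)^2\le0$.
\end{proof}

\end{document}
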